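# UNIVERSALITY OF THE POWER–QoS TRADE-OFF FOR MULTIUSER BEAMFORMING WITH BACKGROUND USERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the axiomatic model of multiuser interference, better quality of service (QoS) never costs less power. We show that optimal linear beamforming guarantees nothing more once background users with fixed SINR targets are present. Take any finite table that assigns distinct positive total powers to SINR targets of $K$ users and respects monotonicity. Then there are channels and background users for which one base station with $2K+2$ antennas has exactly these minimum powers. With $2K$ antennas, monotone tables are reproduced on a logarithmic scale, and every compact comprehensive set is approximated by power-constrained SINR regions. For $K\ge2$, universality on the logarithmic scale fails with fewer than $2K$ antennas, because of a new inequality for the minimum power. The exact result also holds for networks with two antennas per receiver. With imperfect channel knowledge and enough antennas, all compact comprehensive regions are approximated without background users. The constructions are worst-case and use channels with a large dynamic range.

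## 1. INTRODUCTION

Resource allocation in a wireless system is an optimization over the achievable QoS region, so its difficulty depends on the geometry of that region. Building on Yates [1], Boche, Schubert, Stańczak and Wiczanowski [2] proposed axioms that cover power control and adaptive receivers together. For log-convex interference functions, they showed that the minimum total power is log-convex in suitable QoS parameters. Their motivating example, joint beamforming and power control, satisfies the axioms but is not log-convex in general. This leaves the question of which structure beamforming has beyond the axioms.

Several partial answers are known. Every closed comprehensive set is a level set of an abstract interference function [3], but that function is not tied to a channel. Concave interference functions were characterized in [4], and convex problem formulations in [5]. For one base station without a power constraint, the mean square error (MSE) region is a polytope [6]. With a total power constraint, it is convex for two users and can be non-convex for three [7]. Global optimization methods such as [8] rely on monotonicity. One might still hope that a better choice of QoS parameter, or a further axiom, would reveal more structure.

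In this paper we determine all trade-offs that can occur, up to approximation, among $K$ users when the targets of the remaining users are held fixed. They are all the monotone ones. In this sense the axioms are complete for beamforming. We also find the number of antennas at which this universality begins on a logarithmic power scale. The result is similar in spirit to the characterization of excess demand functions in economics [9]. Complete proofs follow the conclusions.

Vectors and matrices are in boldface, and vector inequalities are componentwise. We write $\mathbf e_k$ for the $k$th unit vector, $\mathbf 1$ for the all-one vector, $\mathbf 1_{\mathcal D}$ for an indicator vector, and $\preceq$ for the semidefinite order. A non-empty set $S\subset\mathbb R_+^K$ is *comprehensive* if $\mathbf 0\le\boldsymbol\gamma'\le\boldsymbol\gamma\in S$ implies $\boldsymbol\gamma'\in S$. Two sets are *$\epsilon$-close* if each point of either set is within $\epsilon$ of a point of the other in the maximum norm.

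**Interference Model.** There are $K+L$ users with transmit powers $\mathbf p\ge\mathbf 0$. User $i$ has the signal-to-interference-plus-noise ratio $\mathrm{SINR}_i=p_i/\mathcal I_i(\mathbf p,\sigma^2)$.

**Definition 1** ([2]). A non-negative function $\mathcal I_i(\mathbf p,\sigma^2)$ is an *interference function* if it is

- A1: continuous,
- A2: positively homogeneous of degree one,
- A3: non-decreasing in $\mathbf p$,
- A4: strictly increasing in $\sigma^2$.

Our main example is one base station with $N$ antennas, known channels $\mathbf h_i\in\mathbb C^N\setminus\{\mathbf 0\}$, and optimal linear receivers:

$$\mathcal I_i(\mathbf p,\sigma^2)=\min_{\mathbf u^H\mathbf h_i=1}\Big(\sum_{l\ne i}p_l|\mathbf u^H\mathbf h_l|^2+\sigma^2\|\mathbf u\|^2\Big).\tag{1}$$

We set $\sigma^2=1$. Users $1,\dots,K$ have variable SINR targets $\boldsymbol\gamma\in\mathbb R_+^K$. The other $L$ users are *background users* with fixed targets. An *$N$-antenna system* is a choice of $L$, of all channels in (1), and of the background targets.

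## 2. MINIMUM TOTAL POWER

Let $P_{\min}(\boldsymbol\gamma)$ be the least total power $\sum_{i=1}^{K+L}p_i$ that meets all targets, with value $\infty$ if they are infeasible. The achievable region of the $K$ users is

$$\mathcal S(P_{\max})=\{\boldsymbol\gamma\ge\mathbf 0:\ P_{\min}(\boldsymbol\gamma)\le P_{\max}\}.$$

It is a section of the region of all $K+L$ users. By uplink–downlink duality [10], the function $P_{\min}$ of model (1) also describes the downlink with linear precoding.

Under A1–A4, $P_{\min}$ is non-decreasing. The main result is a converse.

**Theorem 1.** *Let $\boldsymbol\gamma^1,\dots,\boldsymbol\gamma^m\in\mathbb R_+^K$ and $0<P_1<\dots<P_m$. There is a $(2K+2)$-antenna system with*

$$P_{\min}(\boldsymbol\gamma^i)=P_i,\qquad 1\le i\le m,\tag{2}$$

*if and only if there is no pair $i<j$ with $\boldsymbol\gamma^j\le\boldsymbol\gamma^i$. The system can be chosen so that $\mathbf h_1,\dots,\mathbf h_K$ are orthogonal and all background users have the same target.*

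The number of antennas does not depend on the size of the table. The number of background users, their target and their channels do depend on the table.

**Corollary 1.** *For a continuous function $\varphi:[0,\Gamma]^K\to(0,\infty)$, the following are equivalent:*

1. *$\varphi$ is non-decreasing.*
2. *$\varphi$ is a uniform limit of functions $P_{\min}$ of systems that satisfy A1–A4, with background users allowed.*
3. *$\varphi$ is a uniform limit of functions $P_{\min}$ of $(2K+2)$-antenna systems.*

The adaptation of the receivers is essential. With fixed receivers the interference is affine in $\mathbf p$. Then $\log P_{\min}$ is convex in $\log\boldsymbol\gamma$ for any number of background users [2, Thm. 4].

The construction uses the *load* $x_k=\gamma_k/(1+\gamma_k)$. Each antenna can carry a total load just below one. We fill the antenna of user $k$ with many small background loads, which move to a spare antenna at exponentially spaced interference levels. As user $k$ displaces them, the level on its antenna grows like $e^{nx_k}$, where $n$ is a design parameter. A user that can reach several antennas responds to the smallest of their levels. An almost full antenna responds to the largest level among the users that compete for it. These minima and maxima suffice to build any monotone function.

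## 3. GEOMETRY OF THE REGION AND THE NUMBER OF ANTENNAS

Log-convexity is unchanged when $\log P_{\min}$ is multiplied by a positive constant. If we allow this freedom, the required number of antennas can be determined exactly.

**Definition 2.** $N$ antennas are *log-universal* for $K$ users if the following holds. For every non-decreasing real function $\varphi$ on a finite subset of $\mathbb R_+^K$, there are $N$-antenna systems and numbers $M_n\to\infty$ such that $M_n^{-1}\log P^{(n)}_{\min}\to\varphi$ on that set.

**Theorem 2.** *If $N\ge 2K$, then $N$ antennas are log-universal for $K$ users. If $K\ge2$ and $N<2K$, they are not.*

**Corollary 2.** *Let $S\subset\mathbb R_+^K$ be compact and comprehensive, let $\epsilon>0$, and let $0<P_-\le P_+<\infty$. There is a $2K$-antenna system for which $\mathcal S(P_{\max})$ is $\epsilon$-close to $S$ for all $P_{\max}\in[P_-,P_+]$.*

For example, four antennas can approximate any bounded trade-off curve between two users. The corollary also covers a downlink with a power limit $P$ per antenna, because that region lies between $\mathcal S(P)$ and $\mathcal S(NP)$.

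The negative part of Theorem 2 follows from a property of small arrays that the axioms do not express.

**Theorem 3.** *Consider any $N$-antenna system with $P_{\min}(4K\cdot\mathbf 1)<\infty$. Then $d:=N-K\ge0$. For every $\boldsymbol\gamma\ge\mathbf 0$ with $\xi:=\sum_k\gamma_k\le 1/(4(d+1))$, there is a set $\mathcal D\subset\{1,\dots,K\}$ with $|\mathcal D|\le d$ such that*

$$P_{\min}(\boldsymbol\gamma)\le\big(1+(d+1)^3\big)\,P_{\min}\big(2(d+1)\xi\,\mathbf 1_{\mathcal D}\big)+\sum_{k=1}^KP_{\min}(2\xi\,\mathbf e_k).\tag{3}$$

The constants do not depend on the channels or on the background. If a group of users with small targets is very expensive, then one user, or at most $d$ users, with moderately increased targets are expensive as well. Here $d$ is the number of spare antennas.

## 4. OTHER CLASSES OF INTERFERENCE FUNCTIONS

The systems behind Theorems 1 and 2 have one shared array and many background users with a small target. Other standard models are universal without these features.

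In an *interference network*, every user has its own receiver. Thus (1) holds with $\mathbf h_l$ replaced by the channel $\mathbf h_{il}$ from transmitter $l$ to receiver $i$. Cross channels may vanish.

**Theorem 4.** *Fix any $\beta>0$ and any $K$. Every table that satisfies the conditions of Theorem 1 is realized, in the sense of (2), by an interference network with two antennas per receiver in which all background users have the target $\beta$.*

With one antenna per receiver, the interference is affine and log-convexity holds. A second antenna therefore already removes all structure except monotonicity.

Next, consider one base station that knows only the mean $\mathbf h_k$ and the error covariance $\boldsymbol\Psi_k\succeq\mathbf 0$ of each channel. Treating the estimation errors as noise, as in [11], gives

$$\mathcal I_k(\mathbf p,\sigma^2)=\min_{\mathbf u^H\mathbf h_k=1}\mathbf u^H\Big(\sigma^2\mathbf I+\sum_{l\ne k}p_l\mathbf h_l\mathbf h_l^H+\sum_lp_l\boldsymbol\Psi_l\Big)\mathbf u.\tag{4}$$

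**Theorem 5.** *Let $S\subset\mathbb R_+^K$ be compact and comprehensive, and let $\epsilon,P_->0$. There is a system of the form (4), with exactly $K$ users and no background, for which $\mathcal S(P_{\max})$ is $\epsilon$-close to $S$ for every $P_{\max}\ge P_-$. The same holds for its region without a power constraint.*

Here the whole region is prescribed, rather than a section. The number of antennas depends on $S$ and $\epsilon$, and the error covariances need not be small.

## 5. CONSEQUENCES FOR WEIGHTED QoS OPTIMIZATION

Let $Q_k=f(\mathrm{SINR}_k)$, where $f$ is continuous and strictly monotone on $(0,\infty)$. This includes the rate, the MSE, $\log\mathrm{SINR}$ and negative powers of the SINR. After an affine change of the QoS scale, we may assume that $f$ is increasing and that its range contains $[-3,3]$. Let $\mathcal Q$ be the image under $f$ of the positive vectors in $\mathcal S(P_{\max})$. The resource allocation problem is

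$$\max_{\mathbf Q\in\mathcal Q}\ \boldsymbol\alpha^T\mathbf Q,\qquad\boldsymbol\alpha>\mathbf 0,\quad\boldsymbol\alpha^T\mathbf 1=1.$$

We parametrize part of the boundary by $\mathcal U=\{\mathbf u:\boldsymbol\alpha^T\mathbf u=0,\ \|\mathbf u\|_\infty\le1\}$. The objective at the boundary point above $\mathbf u$ is $V(\mathbf u)=\sup\{t:\mathbf u+t\mathbf 1\in\mathcal Q\}$.

**Theorem 6.** *Fix $f$, $\boldsymbol\alpha$ and $P_{\max},\epsilon>0$. Let $\psi:\mathcal U\to[-1,1]$ satisfy*

$$\psi(\mathbf u)-\psi(\mathbf u')\le\max_k(u'_k-u_k)\qquad\text{for all }\mathbf u,\mathbf u'\in\mathcal U.\tag{5}$$

*Then $|V-\psi|\le\epsilon$ on $\mathcal U$ for some $2K$-antenna system with background users. The same holds for some system of the form (4) without background users.*

Condition (5) expresses comprehensiveness. It holds whenever $\psi$ has Lipschitz constant at most $\min_k\alpha_k$ in the maximum norm. For $K\ge2$, the function $\psi$ can therefore have any number of separated peaks.

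If $\mathcal Q$ is convex, then $V$ is concave. Choosing a non-concave $\psi$ shows that *no continuous, strictly monotone, channel-independent QoS function makes all power-constrained beamforming regions convex*, even for four antennas. This also applies to the full region of all users, since sections of convex sets are convex. It extends the negative result of [7] from the MSE to every such QoS function.

## 6. CONCLUSIONS

The axiomatic model contains beamforming as a special case. Conversely, once background users are allowed, beamforming approximates every continuous positive minimum-power function and every compact region that the axioms permit. Stronger geometrical results must therefore restrict the channels, the user population or the number of antennas, as Theorem 3 does.

Our channel gains spread exponentially in a construction parameter, so the results say nothing about typical fading channels. For $K\ge2$, the threshold $2K$ is exact for log-universality. For exact interpolation it lies between $2K$ and $2K+2$, and we have not determined it. We also do not claim that $2K$ antennas are necessary to approximate regions at a single power budget.

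### Proofs

We use several known ideas. The load and the identity (6) come from the theory of MMSE receivers [12]. Lemma 1 is the argument of Yates [1]. The diagonal equations in Lemma 2 have the form of Hanly's macrodiversity model [13]. Exponential scaling to turn sums into maxima is standard in tropical geometry [14], and the maximum-volume basis in the proof of Theorem 3 is Auerbach's classical device.

Put $\mathbf R(\mathbf p)=\mathbf I+\sum_ip_i\mathbf h_i\mathbf h_i^H$. By the matrix inversion lemma, the load of user $i$ in model (1) satisfies

$$x_i(\mathbf p):=\frac{\mathrm{SINR}_i}{1+\mathrm{SINR}_i}=p_i\mathbf h_i^H\mathbf R(\mathbf p)^{-1}\mathbf h_i,\qquad\sum_ix_i(\mathbf p)=N-\operatorname{tr}\mathbf R(\mathbf p)^{-1}.\tag{6}$$

**Lemma 1.** *If $\mathbf x(\mathbf p)\le\mathbf x(\mathbf q)$, then $\mathbf p\le\mathbf q$. For feasible targets, exactly one power vector meets all of them with equality, and it is the optimizer.*

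*Proof.* If $q_i=0$, then $p_i=0$. Suppose that $\mu=\max_{q_i>0}p_i/q_i>1$. Then $\mathbf R(\mathbf p)\prec\mu\mathbf R(\mathbf q)$, so $x_i(\mathbf p)>x_i(\mathbf q)$ at a maximizing index, a contradiction.

For target loads $t_i$, iterate $p_i\leftarrow t_i/(\mathbf h_i^H\mathbf R(\mathbf p)^{-1}\mathbf h_i)$ from $\mathbf 0$. The iterates increase and stay below every feasible vector. Their limit meets the targets with equality. Uniqueness and optimality follow from the first claim. ∎

*Rescaling.* Multiplying the channel of a user by $\lambda^{-1/2}$ multiplies its optimal power by $\lambda$ and leaves the other optimal powers unchanged. Hence any positively weighted sum of the optimal powers is the function $P_{\min}$ of another system.

*Clusters.* Fix an integer $n\ge2$. The channel of user $k\le K$ is the unit vector of an antenna $A_k$, and these antennas are distinct. A *cluster* $c$ has an integer weight $w_c\ge1$ and gains $g_{ca}\ge0$, not all zero, at the antennas $a=1,\dots,N$. Gains that we do not specify are zero. The cluster consists of $w_cN$ background users, namely $w_c$ copies of each channel

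$$\big(\sqrt{g_{ca}}\;e^{2\pi\mathrm i\,a\nu/N}\big)_{a=1}^N,\qquad\nu=1,\dots,N.$$

Every background user has the target load $1/(nN)$, that is, the SINR target $1/(nN-1)$.

Let $x_k=\gamma_k/(1+\gamma_k)$. Put $\chi_a=x_k$ if $a=A_k$, and $\chi_a=0$ at the other antennas. For $\mathbf r>\mathbf 0$ define

$$Z_c=\sum_a\frac{g_{ca}}{r_a},\qquad\theta_{ca}=\frac{g_{ca}}{r_aZ_c}\in[0,1],\qquad\Lambda_a(\mathbf r)=\frac1{r_a}+\chi_a+\frac1n\sum_cw_c\theta_{ca}.$$

**Lemma 2.** *Suppose that some $\mathbf r'>\mathbf 0$ satisfies $\Lambda_a(\mathbf r')\le1$ for all $a$. Then there is an $\mathbf r\ge\mathbf 1$ with*

$$\Lambda_a(\mathbf r)=1\quad\text{for all }a.\tag{7}$$

*The optimal power of user $k$ is $x_kr_{A_k}$, and the optimal total power of cluster $c$ is $w_c/(nZ_c)$.*

*Proof.* The map with components $r_a\Lambda_a(\mathbf r)=1+\chi_ar_a+\sum_cw_cg_{ca}/(nZ_c)$ is continuous and non-decreasing. Its iterates from $\mathbf 1$ increase and stay below $\mathbf r'$, so they converge to a solution of (7).

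Use the stated powers, split evenly within each cluster. The Fourier vectors are orthogonal, so cluster $c$ contributes $\frac{w_c}{nZ_c}\operatorname{diag}(g_{ca})$ to $\mathbf R$. Thus $\mathbf R=\operatorname{diag}(\mathbf r)$ by (7). By (6), user $k$ has load $x_k$ and each background user has load $1/(nN)$. Lemma 1 gives optimality. ∎

For every integer $M\ge1$ and real $s$ we have

$$\Big|\sum_{t=1}^M\frac1{1+e^{t-s}}-\min\{\max\{s,0\},M\}\Big|\le5.\tag{8}$$

Indeed, the $t$th term differs from the indicator of $t\le s$ by at most $e^{-|t-s|}$. These errors sum to less than 4, and rounding costs at most 1.

**Lemma 3.** *Fix an integer $b\ge1$ and $\mathbf x\in[0,1)^K$. For each $k$, take a further antenna $B_k$ and clusters $(k,t)$, $1\le t\le n-b$, of weight 1, with gain $1$ at $A_k$ and gain $e^{-t}$ at $B_k$. Suppose that the other clusters with non-zero gain at these $2K$ antennas have total weight at most $b-1$. Then, as $n\to\infty$, every solution of (7) satisfies*

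$$1\le r_{B_k}\le n,\qquad\log r_{A_k}=nx_k+O(\log n).$$

*Proof.* Equation (7) implies $\mathbf r\ge\mathbf 1$. The clusters at $B_k$ have total weight at most $n-1$, so $1/r_{B_k}\ge1/n$.

Put $s=\log(r_{A_k}/r_{B_k})$ and $\bar s=\min\{\max\{s,0\},n-b\}$. By (8), the sum

$$F=\sum_{t=1}^{n-b}\theta_{(k,t),B_k}=\sum_{t=1}^{n-b}\frac1{1+e^{t-s}}$$

satisfies $|F-\bar s|\le5$. Equation (7) at $A_k$ reads $n=n/r_{A_k}+nx_k+(n-b-F)+F'$, where $F'\in[0,b-1]$ comes from the other clusters. Hence

$$nx_k-b\le F\le nx_k+n/r_{A_k}-1.$$

The left inequality gives $\log r_{A_k}\ge\bar s\ge nx_k-b-5$.

For the upper bound we may assume $r_{A_k}>n$. Then $\bar s\le nx_k+5$, which is less than $n-b$ for large $n$. Thus $s\le\bar s$, and $\log r_{A_k}\le nx_k+5+\log n$. ∎

We prove the positive part of Theorem 2 first, because Theorem 1 extends its construction.

**Thm. 2, sufficiency.** Unused antennas can be given zero gains, so let $N=2K$. Denote the given points by $\boldsymbol\gamma^1,\dots,\boldsymbol\gamma^m$, their loads by $\mathbf x^i$, and their values by $\varphi_i$. Put

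$$\Delta_{ij}=\max\big\{0,\ \max_k(x_k^j-x_k^i)\big\}.$$

If $\Delta_{ij}=0$, then $\boldsymbol\gamma^j\le\boldsymbol\gamma^i$, so $\varphi_j\le\varphi_i$. We can therefore fix $\delta>0$ with $\delta(\varphi_j-\varphi_i)\le\Delta_{ij}$ for all $i,j$. Since $\Delta_{ii}=0$,

$$\max_j(\delta\varphi_j-\Delta_{ij})=\delta\varphi_i.\tag{9}$$

Take the clusters of Lemma 3 with $b=m+1$. Add *test clusters* $j=1,\dots,m$ of weight 1, with gain $e^{n(x_k^j-\delta\varphi_j)}$ at each $A_k$ and gain $e^{-n\delta\varphi_j}$ at $B_1$.

To apply Lemma 2, set $r'_{B_k}=n$ and $r'_{A_k}=\rho$. Then $\Lambda_{B_k}\le1$, and $\Lambda_{A_k}\to x_k<1$ as $\rho\to\infty$.

At the target $\boldsymbol\gamma^i$, Lemma 3 gives

$$W_j:=e^{-n\delta\varphi_j}\Big(\frac1{r_{B_1}}+\sum_k\frac{e^{nx_k^j}}{r_{A_k}}\Big)=\exp\big(n(\Delta_{ij}-\delta\varphi_j)+O(\log n)\big).\tag{10}$$

Test cluster $j$ uses the power $1/(nW_j)$. By (9), the test clusters together use $\exp(n\delta\varphi_i+O(\log n))$. Rescale all other users so that their total power is smaller than that of the test clusters at each of the $m$ points. Then $\log P^{(n)}_{\min}(\boldsymbol\gamma^i)=n\delta\varphi_i+O(\log n)$, and we take $M_n=n\delta$. ∎

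**Thm. 1.** Necessity follows from monotonicity. For sufficiency, the values $\varphi_j=j$ define a non-decreasing function on the given points, so we can choose $\delta$ as in (9).

Put $w=2(m+1)$ and $b=mw+1$. Take the clusters of Lemma 3, two more antennas $C$ and $D$, and the following clusters:

- the $m$ test clusters above, now with weight $w$ and an additional gain 1 at $C$;
- one cluster of weight $n-m-1$ with gain 1 at $C$;
- *output clusters* $j=1,\dots,m$ of weight 1, with gain $e^{n\delta(j-1/2)}$ at $C$ and gain 1 at $D$.

Set $r'_{B_k}=r'_D=n$ and $r'_{A_k}=r'_C=\rho$. Then $\Lambda_{B_k}\le1$ and $\Lambda_D\le(m+1)/n\le1$. As $\rho\to\infty$, we have $\Lambda_{A_k}\to x_k$ and $\Lambda_C\to1-(m+1)/n$. Thus Lemmas 2 and 3 apply.

Fix the target $\boldsymbol\gamma^i$. Estimate (10) still holds, so $W=\min_jW_j$ satisfies $\log W=-n\delta i+O(\log n)$. Test cluster $j$ has $\theta_{jC}=1/(1+r_CW_j)$, and the output clusters have total weight $m$. Equation (7) at $C$ therefore gives

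$$1\le\frac n{r_C}+w\sum_{j=1}^m\frac1{1+r_CW_j}\le m+1.$$

The right inequality and $w=2(m+1)$ imply $r_CW\ge1$. Since $i\ge1$, it follows that $n/r_C\le1/2$ for large $n$. The left inequality then implies $r_CW\le2mw$. Hence

$$\log r_C=n\delta i+O(\log n).$$

Equation (7) at $D$ gives $1-m/n\le1/r_D\le1$. Let $E_{ij}$ be $n$ times the power of output cluster $j$ at the target $\boldsymbol\gamma^i$. Then

$$E_{ij}=\Big(\frac{e^{n\delta(j-1/2)}}{r_C}+\frac1{r_D}\Big)^{-1}\ \longrightarrow\ \begin{cases}1,&j\le i,\\0,&j>i.\end{cases}\tag{11}$$

The limit matrix is invertible. Its inverse maps $\mathbf P=(P_1,\dots,P_m)^T$ to the positive vector $(P_1,P_2-P_1,\dots,P_m-P_{m-1})^T$. Fix $n$ so large that $\mathbf E$ is invertible and $\mathbf E^{-1}\mathbf P>\mathbf 0$.

Let $o_i$ be the total power of all users outside the output clusters at the target $\boldsymbol\gamma^i$. For small $\lambda_0>0$, the vector $\boldsymbol\lambda=\mathbf E^{-1}(\mathbf P-\lambda_0\mathbf o)$ is positive. Rescale the power of output cluster $j$ by $n\lambda_j$ and all other powers by $\lambda_0$. The vector of minimum total powers is now $\mathbf E\boldsymbol\lambda+\lambda_0\mathbf o=\mathbf P$. ∎

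**Cor. 1.** The implications 3 ⇒ 2 ⇒ 1 are immediate. Assume 1 and let $\epsilon>0$. Divide the cube into grid cells on which $\varphi$ varies by at most $\epsilon/2$. Order the $m$ grid points by increasing $\varphi$, breaking ties by increasing coordinate sum and then arbitrarily. Theorem 1 applies with $P_i=\varphi(\boldsymbol\gamma^i)+i\epsilon/(2m)$. On each cell, $P_{\min}$ lies between its values at the lowest and the highest corner. Thus $|P_{\min}-\varphi|\le\epsilon$. ∎

**Cor. 2.** Choose a multiple $\Gamma$ of $\epsilon$ with $S\subset[0,\Gamma)^K$. On the grid $\epsilon\mathbb Z^K\cap[0,\Gamma]^K$, put $\varphi=-1$ in $S$ and $\varphi=1$ outside $S$. By Theorem 2, some system has $P_{\min}<P_-$ at the grid points in $S$ and $P_{\min}>P_+$ at the others.

Rounding a point of $S$ down to the grid gives a point of $\mathcal S(P_{\max})$. Conversely, the largest grid point below any $\boldsymbol\gamma\in\mathcal S(P_{\max})$ lies in $S$. None of its coordinates equals $\Gamma$, so it is within $\epsilon$ of $\boldsymbol\gamma$. ∎

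**Thm. 3.** Let $Y\ge0$ be the sum of the background target loads. Applying (6) at the target $4K\cdot\mathbf 1$ gives

$$Y<N-\frac{4K^2}{4K+1}<d+\frac14.$$

In particular, $d\ge0$. All targets in (3) are below $4K\cdot\mathbf 1$ and hence feasible.

Let $\mathbf p$ be the optimizer for $\boldsymbol\gamma$, and put $\mathbf R=\mathbf R(\mathbf p)$. Since $\sum_{k\le K}x_k\le\xi\le1/4$, the matrix $\mathbf I-\mathbf R^{-1}\succeq\mathbf 0$ has trace at most $d+1/2$. Its $(d+1)$th largest eigenvalue is therefore at most $1-1/(2(d+1))$. Let $\boldsymbol\Pi$ be the orthogonal projection onto the span of $d$ leading eigenvectors. Then

$$\mathbf I-\boldsymbol\Pi\preceq2(d+1)\mathbf R^{-1}.\tag{12}$$

*Background powers.* For $k\le K$, let $\mathbf v_k$ be the unit vector in the direction of $\mathbf R^{-1/2}\mathbf h_k$. Among the vectors $\boldsymbol\Pi\mathbf v_k$, choose a basis of their span with maximal volume. Its index set $\mathcal D$ has at most $d$ elements. By Cramer's rule,

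$$\mathbf v_k=\sum_{l\in\mathcal D}a_{kl}\mathbf v_l+\mathbf y_k,\qquad|a_{kl}|\le1,\quad\boldsymbol\Pi\mathbf y_k=\mathbf 0.$$

Thus $\|\mathbf y_k\|\le d+1$ and $\mathbf y_k\mathbf y_k^H\preceq(d+1)^2(\mathbf I-\boldsymbol\Pi)$. The Cauchy–Schwarz inequality and (12) give

$$\mathbf v_k\mathbf v_k^H\preceq(d+1)\sum_{l\in\mathcal D}\mathbf v_l\mathbf v_l^H+2(d+1)^4\mathbf R^{-1}.$$

Multiply by $x_k$, sum over $k\le K$, and apply $\mathbf R^{1/2}$ on both sides. This yields

$$\sum_{k\le K}p_k\mathbf h_k\mathbf h_k^H\preceq\sum_{l\in\mathcal D}q_l\mathbf h_l\mathbf h_l^H+(d+1)^3\mathbf I,\qquad q_l=\frac{(d+1)\xi}{\mathbf h_l^H\mathbf R^{-1}\mathbf h_l}.$$

Put $q_k=0$ for the other $k\le K$, and $q_i=p_i$ for the background users. With $\kappa=1+(d+1)^3$, we obtain $\mathbf R\preceq\kappa\mathbf R(\mathbf q/\kappa)$. Hence

$$x_i(\mathbf q/\kappa)\le q_i\mathbf h_i^H\mathbf R^{-1}\mathbf h_i\quad\text{for all }i.$$

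For a background user, the right side is its target load. For $i\in\mathcal D$ it equals $(d+1)\xi$, which is at most the load of the SINR $2(d+1)\xi$. For the remaining users it is zero. By Lemma 1, $\mathbf q/\kappa$ is below the optimizer for $2(d+1)\xi\mathbf 1_{\mathcal D}$. So the background part of $\sum_ip_i$ is bounded by the first term on the right of (3).

*Powers of the $K$ users.* Fix $k$, and let $\mathbf p'$ be the optimizer for $2\xi\mathbf e_k$. Then $x_k(\mathbf p')\ge\xi$. Suppose that $k$ belongs to $U=\{i:p_i>p_i'\}$, and consider

$$X_U=\sum_{i\in U}x_i=N-\operatorname{tr}\mathbf R^{-1}-\sum_{i\notin U}x_i$$

as a function of the powers. The first expression is non-increasing in the powers outside $U$. The second is strictly increasing in the powers in $U$. Hence $X_U(\mathbf p)>X_U(\mathbf p')$.

However, the background loads agree at $\mathbf p$ and $\mathbf p'$. The first $K$ users contribute at most $\xi$ to $X_U(\mathbf p)$ and at least $\xi$ to $X_U(\mathbf p')$. This is a contradiction, so $p_k\le p_k'\le P_{\min}(2\xi\mathbf e_k)$. Summing over $k$ proves (3). ∎

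**Thm. 2, necessity.** Let $K\ge2$ and $N<2K$. Put $\varphi=0$ at the points $\mathbf 1-\mathbf e_k$, and $\varphi=1$ at $\boldsymbol\gamma^*=\mathbf 1/(4K^2)$ and at $4K\cdot\mathbf 1$. This function is non-decreasing, because each point $\mathbf 1-\mathbf e_k$ has a zero coordinate.

Systems as in Definition 2 would eventually have $P_{\min}(4K\cdot\mathbf 1)<\infty$. Apply Theorem 3 at $\boldsymbol\gamma^*$, with $d\le K-1$ and $\xi=1/(4K)$. Every target on the right of (3) is below some $\mathbf 1-\mathbf e_k$. Therefore

$$P_{\min}(\boldsymbol\gamma^*)\le(1+K^3+K)\max_kP_{\min}(\mathbf 1-\mathbf e_k).$$

Taking logarithms, dividing by $M_n$ and passing to the limit gives $1\le0$, a contradiction. The same inequality excludes exact interpolation of all tables when $N<2K$. ∎

**Thm. 4.** Lemma 1 holds for networks with the same proof, using each receiver's own covariance matrix. Rescaling also holds, if all channels leaving a transmitter are scaled together.

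Write $u:v=(1/u+1/v)^{-1}$ for the parallel sum, which is associative. Let $\eta>0$. Let $\ell,\ell'$ be affine functions with non-negative coefficients that depend on disjoint sets of users other than $i$. Let the first set reach only the first antenna of receiver $i$, and the second set only the second antenna. The interference covariance is then diagonal. Suitable gains give

$$\beta\mathcal I_i=(\eta+\ell):(\eta+\ell'),\qquad\text{or}\qquad\beta\mathcal I_i=\eta+\ell$$

if only one antenna is used.

Consider any expression $G(p_1,\dots,p_K)$ built by positive linear combinations and parallel sums from terms $a+a'p_k$ with $a>0$ and $a'\ge0$. Assign a new background user to each node of its expression tree, with interference as above. When these users have SINR exactly $\beta$, the power at the root is a function $G_\eta\ge G$. It is continuous in $(\eta,p_1,\dots,p_K)$ for $\eta\ge0$, and $G_0=G$.

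For each $k$, build such a tree for

$$J(p_k)=n\Big(\sum_{t=1}^{n^2}\frac1{p_k+e^t}\Big)^{-1}.$$

Let its root be the only interferer of user $k$, with gains such that $\mathcal I_k=\eta+J_\eta(p_k)$. The function $p/J(p)$ increases strictly from $0$ to $n$. So for $n>\gamma_k$, the equation $p=\gamma_kJ(p)$ has a unique solution $\hat p_k$. We have $\log(1+\hat p_k)=n\gamma_k+O(1)$. This is trivial for $\gamma_k=0$ and follows from (8) otherwise.

The function $p-\gamma_k(\eta+J_\eta(p))$ is non-positive at $\hat p_k$. At any fixed $p>\hat p_k$, it is positive for small $\eta$. It therefore has a zero that tends to $\hat p_k$ as $\eta\to0$. These zeros, together with the induced background powers, meet all targets with equality and are optimal.

Choose $\delta$ as in (9), with $\varphi_j=j$ and with $\boldsymbol\gamma^j$ in place of $\mathbf x^j$. Add trees for the expressions $G^j=1:(e^{-n\delta(j-1/2)}r)$, $1\le j\le m$, where

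$$r=\sum_{l=1}^me^{n\delta l}\Big(1+\sum_k\frac{e^{n\gamma_k^l}}{1+p_k}\Big)^{-1}.$$

These trees cause no interference to the earlier users. At the powers $\hat p_k$ that belong to $\boldsymbol\gamma^i$, equation (9) gives $\log r=n\delta i+O(1)$. Take $n$ large and then $\eta$ small. The matrix of the $m$ root powers at the $m$ targets is then arbitrarily close to the limit in (11). The rescaling step in the proof of Theorem 1 gives (2). ∎

**Thm. 5.** Put $\tau=\epsilon/2$ and $\mathcal F=\{\mathbf z\in\mathbb Z^K:\mathbf z\ge\mathbf 1,\ \tau(\mathbf z-\mathbf 1)\in S\}$. This set is finite and non-empty. Use one antenna for each triple $(k,t,\mathbf z)$ with $k\le K$, $\mathbf z\in\mathcal F$ and $1\le t\le z_k$.

Let $T>1$ be large. For given $k$ and $t$, let $\mathbf b_{kt}$ have the entry $T^{1/4-z_k/2}$ at each antenna $(k,t,\mathbf z)$ and zeros elsewhere. Let $\mathbf D_l$ be diagonal with the entry $T^{-z_l}$ at every antenna $(k,t,\mathbf z)$. Define

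$$\mathbf h_l=\sum_t\mathbf b_{lt},\qquad\boldsymbol\Psi_l=\mathbf D_l+\frac1\tau\sum_t\mathbf b_{lt}\mathbf b_{lt}^H,\qquad\nu_{\mathbf z}=1+\sum_lp_lT^{-z_l}.$$

The matrix in (4) is block diagonal with respect to the first antenna index. On the support of $\mathbf h_k$, it splits further into the blocks $\operatorname{diag}(\nu_{\mathbf z})+(p_k/\tau)\mathbf b_{kt}\mathbf b_{kt}^H$. The matrix inversion lemma gives

$$\mathrm{SINR}_k=\sum_t\frac{\tau\rho_{kt}}{\tau+\rho_{kt}},\qquad\rho_{kt}=T^{1/2}\sum_{\mathbf z\in\mathcal F:\,z_k\ge t}\frac{p_kT^{-z_k}}{\nu_{\mathbf z}}.\tag{13}$$

*Inner bound.* Given $\boldsymbol\gamma\in S$, take $\mathbf z=\lfloor\boldsymbol\gamma/\tau\rfloor+\mathbf 1\in\mathcal F$ and $p_l=T^{z_l}$. Then $\rho_{kt}\ge T^{1/2}/(K+1)$ for all $t\le z_k$. For large $T$, it follows that $\mathrm{SINR}_k\ge\tau(z_k-1)\ge\gamma_k-\tau$.

*Outer bound.* Let $\mathbf p\ge\mathbf 0$ be arbitrary. Say that user $k$ *leads at* $\mathbf z\in\mathcal F$ if $p_kT^{-z_k}\ge T^{-3/4}\nu_{\mathbf z}$. Let $\zeta_k$ be the largest $z_k$ among these points, with $\zeta_k=0$ if there is none. For $t>\zeta_k$, we have $\rho_{kt}\le|\mathcal F|T^{-1/4}$. By (13), $\mathrm{SINR}_k\le\tau(\zeta_k+1)$ for large $T$, uniformly in $\mathbf p$.

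We claim that $\boldsymbol\zeta\le\mathbf z$ for some $\mathbf z\in\mathcal F$. This is clear if $\boldsymbol\zeta=\mathbf 0$. Otherwise, among the users with $\zeta_k>0$, choose $k$ to minimize $p_kT^{-\zeta_k}$. Choose a point $\mathbf z$ with $z_k=\zeta_k$ at which $k$ leads. Every $l$ with $\zeta_l>0$ has $p_l>0$ and

$$p_lT^{-z_l}\le\nu_{\mathbf z}\le T^{3/4}p_kT^{-\zeta_k}\le T^{3/4}p_lT^{-\zeta_l}.$$

Thus $\zeta_l\le z_l+3/4$, and the claim follows by integrality. Every achievable vector is therefore below $\tau(\mathbf z-\mathbf 1)+\epsilon\mathbf 1$ for some $\mathbf z\in\mathcal F$. Since $S$ is comprehensive, it is within $\epsilon$ of $S$.

Finally, multiply all $\mathbf h_l\mathbf h_l^H$ and $\boldsymbol\Psi_l$ by a common large factor. The finitely many power vectors of the inner bound then fit the budget $P_-$, and the outer bound is unaffected. ∎

**Thm. 6.** We may assume $\epsilon\le1$. Apply $f^{-1}$ componentwise, and let $S$ consist of all non-negative vectors below some $f^{-1}(\mathbf u+\psi(\mathbf u)\mathbf 1)$ with $\mathbf u\in\mathcal U$. By (5), $\psi$ is continuous, so $S$ is compact and comprehensive.

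If $\mathbf u+t\mathbf 1\le\mathbf u'+\psi(\mathbf u')\mathbf 1$, then (5) gives $t\le\psi(\mathbf u')-\max_k(u_k-u_k')\le\psi(\mathbf u)$. Hence, whenever $f^{-1}(\mathbf u+t\mathbf 1)$ is defined, it lies in $S$ exactly when $t\le\psi(\mathbf u)$.

Let $\epsilon'>0$ be the minimum of $f^{-1}(q+\epsilon/2)-f^{-1}(q)$ over $q\in[-3,3-\epsilon/2]$. Corollary 2, or Theorem 5, gives a region that is $\epsilon'$-close to $S$. Both sets are comprehensive. The region therefore contains $f^{-1}(\mathbf u+(\psi(\mathbf u)-\epsilon/2)\mathbf 1)$. It cannot contain $f^{-1}(\mathbf u+(\psi(\mathbf u)+\epsilon)\mathbf 1)$, because $S$ would then contain $f^{-1}(\mathbf u+(\psi(\mathbf u)+\epsilon/2)\mathbf 1)$. Thus $|V-\psi|\le\epsilon$. ∎
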